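# How Many Peers Reveal Preferences? Sharp Thresholds under Peer Effects in Consideration

Claude

*Autonomous unpublished manuscript*

**Abstract.** When peers affect what an agent considers, their choices can substitute for variation in the menu. Kashaev, Lazzati, and Xiao (2026) use this fact to recover preferences, but they need about as many peers as alternatives. We ask what can be learned in their model with far fewer. Assuming that peers raise attention, we bound the probability of choosing an alternative when some of its rivals are removed and all peers select the default. The worst-case width of the identified set has a sharp threshold in an effective number of peers. If the removed rivals have known baseline consideration probabilities $q_w$, the threshold is $\sum_w\min\{2q_w,1\}$ for general choice rules and $\sum_w q_w/(2-q_w)$ under random utility. When the threshold is large, the width falls from nearly one to nearly zero over a range of at most the order of its cube root. Under random utility, $k$ effective peers also determine demand under full consideration to within $2(1-\min_w q_w)^{k+1}$, whatever the size of the menu.

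## 1. Introduction

People often learn about an option because a friend has chosen it. Kashaev, Lazzati, and Xiao (2026), henceforth KLX, show that this creates useful variation. By comparing an agent's behavior when a peer does and does not select an alternative, a researcher can infer what the agent would do if that alternative were unavailable. Each peer who affects only consideration removes one alternative in this way. With $Y$ nondefault alternatives, $Y-1$ such peers and a normalization recover the agent's choice rule.

This requirement is hardest to meet where limited consideration is most plausible. A gaming platform, one of the motivating examples in KLX, may offer a thousand games to a player with ten friends. Does the researcher learn anything about this player's choice from a small menu?

We show that the answer depends on how many alternatives the agent considers on her own. The network enters through one number $k$, which counts consideration-only peers and certain pairs of other peers. Suppose we remove rivals that the agent considers with probabilities $q_w$ when no peer selects them. For general choice rules, the bounds on the resulting demand are always tight once $k$ is slightly above $\sum_w\min\{2q_w,1\}$. Slightly below that level, they can be almost uninformative. Under random utility, the same happens at $\sum_w q_w/(2-q_w)$. Thus, when attention is scarce, the researcher needs *twice* as many peers as the expected number of removed rivals in the consideration set. With random utility, *half* that expected number is enough.

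The bounds are explicit and allow the $q_w$ to differ arbitrarily. Suppose that a game has 1,000 rivals, each considered with probability 0.002. Point identification of the choice between that game and the default takes 1,000 effective peers. Eight confine it to an interval shorter than 0.007. Under random utility, four do so.

The two classes of rules differ even more for demand under full consideration. Under random utility, the error decays geometrically in $k$ at a rate that does not involve the menu size. For general rules with all $q_w\le 1/2$, the worst-case width stays at one until $k$ reaches $Y-1$.

The proofs reduce each class of rules to an extremal problem for polynomials. The two problems turn out to be dual, so that the positive result for either class yields the negative result for the other.

We now relate these results to earlier work. The consideration model is that of Manzini and Mariotti (2014). Kashaev and Lazzati (2020) show, without preference peers, that having enough friends is necessary and sufficient for point identification of random preferences. Our starting point is the removal argument in KLX (Propositions 3.5 and 3.6). These results concern exact recovery and do not say how much is lost with fewer peers. Abaluck and Adams-Prassl (2021) and Barseghyan et al. (2021) obtain point and set identification from covariates. Chierichetti et al. (2024) show that menus of size of order $\sqrt Y$ are necessary and sufficient to approximate a random utility model. They extrapolate from small menus to large ones under full consideration, whereas peers reveal only menus close to the full one.

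On the technical side, the factor two and the role of parity are familiar from Selberg's sieve; see Brady (2017) on Selberg's model problem. With equal probabilities, Theorem 23 of Benjamini, Gurel-Gurevich, and Peled (2012) on $k$-wise independent bits implies the positive half of our first threshold, with a square-root margin in place of our cube root. We borrow the method of bounding a linear program by complex analysis from Moitra and Saks (2013) and Polyanskiy, Suresh, and Wu (2017). The ratio in our second threshold also governs the Taylor coefficients of powers of a Blaschke factor (Szehr and Zarouf, 2020).

Section 2 presents the model and Section 3 derives the thresholds. Section 4 gives two extensions, and Section 5 concludes. The Appendix contains all proofs.

## 2. The Model

### 2.1. Network, Consideration Sets, and Preferences

**Choices.** We fix one agent in the KLX model and omit her index. Her menu is $\mathcal Y=\{0,1,\dots,Y\}$, where $Y\ge2$ and $0$ is the default. She has consideration peers $\mathcal{NC}\ne\emptyset$ and preference peers $\mathcal{NR}$, and the two groups may overlap. Given a configuration of choices $\mathbf y$, let $c_w$ and $n_w$ be the numbers of consideration and preference peers who select $w\neq0$.

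The default is always considered. Each other alternative is considered independently with probability $Q(w\mid c_w)$. From a consideration set $\mathcal C$, the agent chooses according to a distribution $R(\cdot\mid\mathbf n,\mathcal C)$ on $\mathcal C$. Her conditional choice probabilities (CCPs) are

$$P(v\mid\mathbf y)=\sum_{\mathcal C\ni0}R(v\mid\mathbf n,\mathcal C)\prod_{w\in\mathcal C\setminus\{0\}}Q(w\mid c_w)\prod_{w\notin\mathcal C}\big(1-Q(w\mid c_w)\big).$$

**Data.** KLX give conditions under which a long sequence of choices identifies the CCPs, the network, and, after a normalization, $Q$. We treat these objects as known and do not impose the conditions that serve only to recover them. Section 4.2 drops the normalization.

### 2.2. Main Assumptions

**Assumption 1** (Consideration). For each $w\ne0$, the baseline probability $q_w=Q(w\mid0)$ satisfies $0<q_w<Q(w\mid1)$, and $q_w\le Q(w\mid c)$ for all $c$.

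**Assumption 2** (Preferences).

(i) $P(w\mid\mathbf y)>0$ for all $w\ne0$ and all $\mathbf y$.

(ii) $R(\cdot\mid\mathbf n,\mathcal C)$ depends only on the counts of alternatives in $\mathcal C$.

(iii) If $\mathcal{NR}\ne\emptyset$, raising $n_w$ to one from $\mathbf n=\mathbf 0$ strictly changes $R(w\mid\mathbf n,\mathcal C)$, in the same direction for all $\mathcal C\ni w$.

We maintain both assumptions throughout. The second is the restriction on choice rules in KLX. The first adds to their model that peers raise attention. We compare results with and without the next restriction.

**Assumption 3** (Random Utility). There is a random strict order on the default and the pairs $(w,n)$ such that the agent picks from $\mathcal C$ the best element of $\{0\}\cup\{(w,n_w):w\in\mathcal C\setminus\{0\}\}$.

This allows arbitrary correlation in tastes. It rules out dependence of tastes on the consideration set.

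### 2.3. Counterfactuals

Fix $v\neq0$ and let $\mathcal V=\mathcal Y\setminus\{0,v\}$ be its rivals. Suppose that all peers select the default, $v$ is considered, and each rival is considered with probability $x_w$. Then $v$ is chosen with probability

$$F_R(\mathbf x)=\sum_{S\subseteq\mathcal V}R(v\mid\mathbf 0,S\cup\{0,v\})\prod_{w\in S}x_w\prod_{w\in\mathcal V\setminus S}(1-x_w).$$

An intervention removes a set $\mathcal Z\subseteq\mathcal V$ and brings a disjoint set $\mathcal B\subseteq\mathcal V$ to the agent's attention, with $\mathcal Z\cup\mathcal B\ne\emptyset$. The object of interest is $\theta=F_R(\mathbf x^*)$, where $x_w^*$ equals $0$ on $\mathcal Z$, $1$ on $\mathcal B$, and $q_w$ elsewhere.

If $\mathcal B=\emptyset$, then $q_v\theta$ is the counterfactual CCP $P^*(v\mid\mathbf 0,\mathcal Y\setminus\mathcal Z)$ of KLX. If $\mathcal Z\cup\mathcal B=\mathcal V$, then $\theta=R(v\mid\mathbf 0,\mathcal B\cup\{0,v\})$.

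Let $W$ be the supremum of $|\theta-\theta'|$ over pairs of choice rules that generate the same CCPs for all alternatives and configurations. This is the worst-case width of the identified set. Define $W^U$ in the same way over rules that also satisfy Assumption 3.

**Example 1.** A platform offers game $v$ and 1,000 rivals, with $q_w=q$ for every rival. It wants to know how often a player would pick $v$ over the default if nothing else were available, so $\mathcal Z=\mathcal V$. The argument in KLX requires 1,000 consideration-only peers. □

## 3. Empirical Content with Few Peers

### 3.1. What the CCPs Reveal

A consideration-only peer who switches to $w$ changes the probability of considering $w$ and nothing else. The CCP is affine in that probability, so its two observed values can be extrapolated to zero. This is the removal argument of KLX.

The same variation arises when a peer who affects both channels takes the place of a preference-only peer in selecting $w$. KLX use such pairs to recover ratios of consideration probabilities. The pairs can also remove alternatives, because $n_w$ is irrelevant once $w$ is removed. This suggests defining the *effective number of peers* as

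$$k=|\mathcal{NC}\setminus\mathcal{NR}|+\min\big\{|\mathcal{NC}\cap\mathcal{NR}|,\ |\mathcal{NR}\setminus\mathcal{NC}|\big\}.$$

The CCPs then reveal the derivatives of $F_R$ at $\mathbf q=(q_w)_{w\in\mathcal V}$ up to order $k$. Under random utility we also know that

$$F_R(\mathbf x)=\mathbb E\Big[\mathbb 1(v\succ0)\prod_{w\in\mathcal V:\,w\succ v}(1-x_w)\Big],\tag{1}$$

where $\succ$ is the random order at zero counts. This is a polynomial in $\mathbf 1-\mathbf x$ whose coefficients are nonnegative and sum to at most one.

From now on, $F$ and $H$ denote real polynomials that are affine in each variable. Write $F(S)$ for the value of $F$ at the indicator vector of $S$, and let $\|F\|_\infty=\max_S|F(S)|$. Let $\|H\|_1$ be the sum of the absolute values of the coefficients of $H$. A polynomial is *$m$-flat* at a point if all its derivatives of order less than $m$ vanish there. Define

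$$\omega=\max\{|F(\mathbf x^*)|:\ F\text{ is $(k+1)$-flat at }\mathbf q,\ \|F\|_\infty\le1\},$$

$$\omega^U=\max\{|H(\mathbf 1-\mathbf x^*)|:\ H\text{ is $(k+1)$-flat at }\mathbf 1-\mathbf q,\ \|H\|_1\le1\}.$$

**Proposition 3.1.** *We have $W=\omega$ and $\omega^U\le W^U\le2\omega^U$. Each of $W$ and $W^U$ is zero if and only if $k\ge|\mathcal Z|+|\mathcal B|$.*

Thus $k$ is the right count for every network, and random utility does not lower the number of peers that guarantees point identification.

### 3.2. General Choice Rules

Let $p_w=q_w$ for $w\in\mathcal Z$ and $p_w=1-q_w$ for $w\in\mathcal B$. This is the probability that the intervention changes whether $w$ is considered. Define

$$\kappa=\sum_{w\in\mathcal Z\cup\mathcal B}\min\{2p_w,1\},\qquad \Psi(x,y)=\exp\Big(-\frac{2(x-y)^{3/2}}{5\sqrt x}\Big)\quad\text{for }x\ge y>0.$$

Knowing $k$ derivatives lets the researcher reweight consideration sets by any polynomial of degree $k$ in the indicators of consideration. The question is whether the weights can isolate the sets that agree with the intervention. Above $\kappa$ they can. Below $\kappa$, the data cannot detect a slightly perturbed version of the rule that picks $v$ according to the parity of the consideration set.

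**Proposition 3.2.**

*(i) If $k+1\ge\kappa$, then*

$$W\le\inf_{\gamma>0}e^{\kappa\sinh\gamma-(k+1)\gamma}\le\Psi(k+1,\kappa).$$

*(ii) If $k\le\kappa$, then $W\ge1-2\Psi(\kappa,k)$.*

*(iii) If more than $k$ of the $p_w$ are at least $1/2$, then $W=1$.*

For large $\kappa$, the width therefore falls from nearly one to nearly zero while $k$ moves by at most a multiple of $\kappa^{1/3}$.

**Example 1** (continued). If $q=0.002$, then $\kappa=4$. With $k=8$, taking $\gamma=1.45$ gives $W<0.007$. □

A parity rule is implausible, but the failure below the threshold does not require the true rule to be unusual.

**Proposition 3.3.** *Let $\mathcal{NR}=\emptyset$, $\mathcal Z=\mathcal V$, and $k\le(1-\varepsilon)\kappa$ with $0<\varepsilon<1$. Suppose that the true rule gives both $v$ and the default probability at least $3e^{-\varepsilon^2\kappa/13}$ in every consideration set containing $v$. Then, without Assumption 3, the identified set for $\theta$ is $[0,1]$.*

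### 3.3. Random Utility

Random utility excludes parity rules. The difficult case is now an agent who prefers every removed rival to both $v$ and the default. Her ranking of these two options rarely affects her observed choices, yet it determines her choice after the removal. Define

$$\kappa^U=\sum_{w\in\mathcal Z}\frac{q_w}{2-q_w}.$$

**Proposition 3.4.** *Let $\mathcal B=\emptyset$.*

*(i) If $k+1\ge\kappa^U$, then*

$$W^U\le2\inf_{r>0}\exp\Big(\frac2\pi\Big[\kappa^Ur-(k+1)\int_0^r\frac{\arctan s}{s}\,ds\Big]\Big)\le2\Psi(k+1,\kappa^U).$$

*(ii) If $k\le\kappa^U$, then $W^U\ge1-2\Psi(\kappa^U,k)$.*

When the $q_w$ are small, random utility divides the threshold by about four.

**Example 1** (continued). If $q=0.002$, then $\kappa^U\approx1.001$. With $k=4$, taking $r=7$ gives $W^U<0.007$. If instead $q=0.2$, then $\kappa=400$ and $\kappa^U\approx111$. With 200 effective peers, $W>1-10^{-10}$ while $W^U<10^{-10}$. □

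### 3.4. Full Consideration

Now let $\mathcal Z=\emptyset$ and $\mathcal B=\mathcal V$, so that $\theta$ is demand under full consideration. If all $q_w\le1/2$, Proposition 3.2(iii) gives $W=1$ whenever $k<Y-1$. Under random utility, $\theta$ is the probability that $v$ is ranked first, and the menu size drops out of the bound.

**Proposition 3.5.** *Let $\mathcal Z=\emptyset$ and $\underline q=\min_{w\in\mathcal B}q_w$. Then*

$$W^U\le2(1-\underline q)^{k+1}.$$

*If $q_w=q$ on $\mathcal B$, with $q$ and $k$ fixed, then*

$$\liminf_{|\mathcal B|\to\infty}W^U\ge\frac{(1-q)^{k+1}}{1+\pi(k+1)}.$$

The geometric rate therefore cannot be improved uniformly in the menu size. If every rival has $q_w\ge0.2$, then 23 effective peers give $W^U<0.01$.

*Remark 1.* These results concern identification. They use configurations that may be rare, and extrapolation amplifies sampling error. We make no claim about the required sample size.

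## 4. Extensions

### 4.1. The Whole Choice Rule

Recovering the choice rule at an arbitrary consideration set requires removing some rivals and drawing attention to the others. For general rules, take $\mathcal B=\{w\in\mathcal V:q_w\le1/2\}$ and $\mathcal Z=\mathcal V\setminus\mathcal B$. Proposition 3.2(iii) then gives $W=1$ whenever $k<Y-1$. Under random utility, drawing attention to rivals costs much less.

**Proposition 4.1.** *Let $\mathcal Z$ and $\mathcal B$ be nonempty, and let $\underline q=\min_{w\in\mathcal B}q_w$. Proposition 3.4(ii) continues to hold. If $k+1\ge\kappa^U$, then*

$$W^U\le2\max\big\{\Psi(k+1,\kappa^U),\ e^{-\underline q(k+1-\kappa^U)/5}\big\}.$$

Suppose that the $q_w$ are bounded away from zero, and fix $\varepsilon>0$. Under random utility, $(1+\varepsilon)\sum_{w\ne0}q_w/(2-q_w)$ effective peers then determine every $R(v\mid\mathbf 0,\mathcal C)$ up to an error that is exponentially small in $Y$.

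### 4.2. Unknown Levels of Attention

Without a normalization, KLX (Proposition 3.4) identify the ratios $Q(w\mid c)/q_w$. Suppose that only these ratios are known, and let $L_w=\max_cQ(w\mid c)/q_w$. Since probabilities cannot exceed one, $q_w\le1/L_w$. For the removal of alternatives, this bound can take the place of $q_w$.

**Proposition 4.2.** *Let $\mathcal B=\emptyset$. Redefine $W$ and $W^U$ as the worst-case widths for $L_vP^*(v\mid\mathbf 0,\mathcal Y\setminus\mathcal Z)$ when $Q$ also varies, subject to the known ratios. Then Propositions 3.2 and 3.4 hold with each $q_w$ replaced by $1/L_w$. The thresholds are*

$$\sum_{w\in\mathcal Z}\min\{2/L_w,1\}\qquad\text{and}\qquad\sum_{w\in\mathcal Z}\frac1{2L_w-1}.$$

Stronger peer effects thus lower the number of peers needed.

## 5. Conclusion

Exact recovery of a menu counterfactual takes one effective peer for each removed alternative. Accurate recovery takes a number governed by how often those alternatives are considered, and we have found that number with and without random utility. Our analysis keeps the independence of consideration across alternatives and evaluates counterfactuals with peers at the default. Correlated consideration and estimation from a finite history remain open.

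## Appendix A. Proofs

### A.1. Three Lemmas

A polynomial is $m$-flat at $\mathbf p$ exactly when it is a linear combination of products $\prod_{w\in T}(x_w-p_w)$ with $|T|\ge m$. We use the following consequences.

- It vanishes at every point that differs from $\mathbf p$ in fewer than $m$ coordinates.
- Fixing $x_w=p_w$ preserves the order of flatness. Fixing $x_w$ elsewhere lowers it by at most one.
- Orders add when polynomials in disjoint sets of variables are multiplied.
- Along an analytic curve through $\mathbf p$, it has a zero of order at least $m$.

Conversely, suppose that all $p_w\ne0$ and that $F$ vanishes whenever fewer than $m$ coordinates of $\mathbf p$ are replaced by zero. Then $F$ is $m$-flat at $\mathbf p$, by induction on $|T|$.

We also use the Schwarz lemma: if $g$ is analytic near the closed unit disc, $|g|\le M$ on the unit circle, and $g$ has a zero of order at least $m$ at $u\in(0,1)$, then $|g(0)|\le Mu^m$.

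Let $J$ be a set of $N$ indices. For $t_w\in(0,1)$, put $\tau_w=(1-t_w)/(1+t_w)$. For polynomials in the variables indexed by $J$, define

$$\Phi_\infty(m)=\max\{|F(\mathbf 0)|:\ F\text{ is $m$-flat at }(t_w/(1+t_w))_{w},\ \|F\|_\infty\le1\},$$

$$\Phi_1(m)=\max\{|H(\mathbf 1)|:\ H\text{ is $m$-flat at }\mathbf t,\ \|H\|_1\le1\}.$$

Both equal one for $m\le0$.

**Lemma A.1.** *For $m\ge0$ and $u\in(0,1)$,*

$$\Phi_\infty(m)\le u^m\prod_{w\in J}M_w,\qquad\text{where }M_w=\frac{1+t_w/u}{1+t_wu}.$$

*Proof.* Put $e_w=uM_w=(u+t_w)/(1+t_wu)$ and $b_w=(M_w-1)(1-ue_w)>0$. Define

$$\alpha_w(\xi)=\frac{(1-e_w\xi)^2}{(1-u\xi)^2},\qquad\beta_w(\xi)=\frac{b_w\xi}{(1-u\xi)^2}.$$

Expanding $b_w$ gives $1+e_w^2+b_w=M_w(1+u^2)$. Hence, on the unit circle, $|1-e_w\xi|^2+b_w=M_w|1-u\xi|^2$, which means that $|\alpha_w|+|\beta_w|=M_w$. Also,

$$\frac{\beta_w(u)}{\alpha_w(u)}=\frac{e_w-u}{1-ue_w}=t_w.$$

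For a feasible $F$, let

$$g(\xi)=\sum_{S\subseteq J}F(S)\prod_{w\in S}\beta_w(\xi)\prod_{w\in J\setminus S}\alpha_w(\xi).$$

Then $g(0)=F(\mathbf 0)$, and $|g|\le\prod_wM_w$ on the unit circle. Near $u$,

$$g=F\Big(\big(\beta_w/(\alpha_w+\beta_w)\big)_w\Big)\prod_w(\alpha_w+\beta_w),$$

so $g$ has a zero of order at least $m$ at $u$. The Schwarz lemma gives the result. ∎

**Lemma A.2.** *Let $B$ be a possibly empty index set disjoint from $J$, with $t_w\in(0,1)$ also on $B$. Let $H$ be a polynomial in the variables indexed by $J\cup B$ that is $m$-flat at $\mathbf t$, with $m\ge0$ and $\|H\|_1\le1$. If $r>0$ and $r\le(1-t_w)/(2t_w)$ for all $w\in B$, then*

$$\log|H(\mathbf 1_J,\mathbf 0_B)|\le\frac2\pi\int_0^r\frac{\sum_{w\in J}\arctan(\tau_ws)-m\arctan s}{s}\,ds.$$

*Proof.* Define

$$z_w(\xi)=\frac{1-\tau_w\xi}{1+\tau_w\xi}\quad(w\in J),\qquad z_w(\xi)=\frac{t_w\xi}{1-t_w+t_w\xi}\quad(w\in B).$$

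Then $\mathbf z(1)=\mathbf t$ and $\mathbf z(0)=(\mathbf 1_J,\mathbf 0_B)$. For $w\in J$, we have $|z_w|\le1$ when $\operatorname{Re}\xi\ge0$. For $w\in B$, this holds when $\operatorname{Re}\xi\ge-r$. By flatness,

$$G(\xi)=\frac{H(\mathbf z(\xi))}{(1-\xi)^m}\prod_{w\in J}(1+\tau_w\xi)$$

is analytic near the half-plane $\operatorname{Re}\xi\ge-r$. Let $\mu(\xi)=\max\{|1+\xi|,|1-\xi|\}$. We claim that, on this half-plane,

$$|G(\xi)|\le\mu(\xi)^{-m}\prod_{w\in J}\mu(\tau_w\xi).\tag{2}$$

Suppose first that $-r\le\operatorname{Re}\xi\le0$. Each monomial in $\mathbf z(\xi)$, multiplied by $\prod_{w\in J}(1+\tau_w\xi)$, has modulus at most $\prod_{w\in J}\mu(\tau_w\xi)$. Since $|1-\xi|=\mu(\xi)$ and $\|H\|_1\le1$, inequality (2) follows.

Next, the rational function $H(\mathbf z(\xi))\big((1+\xi)/(1-\xi)\big)^m$ has no pole in the closed right half-plane or at infinity. Its modulus is at most one on the imaginary axis, and hence on that half-plane by the maximum principle. There, $\mu(\xi)=|1+\xi|$ and $\mu(\tau_w\xi)=|1+\tau_w\xi|$, so (2) holds again.

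Let $\Lambda(r)$ be the average of $\log\mu$ over the circle $|\xi|=r$. Since $\log|G|$ is subharmonic, (2) gives

$$\log|G(0)|\le\sum_{w\in J}\Lambda(\tau_wr)-m\Lambda(r).$$

By symmetry, $\Lambda(r)=\pi^{-1}\int_{-\pi/2}^{\pi/2}\log|1+re^{i\phi}|\,d\phi$. The Cauchy–Riemann equations give

$$r\Lambda'(r)=\frac1\pi\Big[\arg(1+re^{i\phi})\Big]_{-\pi/2}^{\pi/2}=\frac2\pi\arctan r.$$

Integrating from $\Lambda(0)=0$ completes the proof. ∎

**Lemma A.3.** *If $m,m'\ge0$ and $m+m'=N+1$, then*

$$\Phi_\infty(m)\ge1-2\Phi_1(m')\qquad\text{and}\qquad\Phi_1(m')\ge1-2\Phi_\infty(m).$$

*Proof.* For $H=\sum_Uh_U\prod_{w\in U}z_w$, define

$$\langle F,H\rangle=\sum_{S\subseteq J}(-1)^{|S|}F(S)\,h_{J\setminus S}.$$

The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are dual under this pairing. The pairing of two products of one-variable factors is the product of the one-variable pairings. In one variable,

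$$\Big\langle x-\frac t{1+t},\ z-t\Big\rangle=-\frac t{1+t}+\frac t{1+t}=0.$$

Any two subsets of $J$ with sizes at least $m$ and $m'$ intersect. So the space of $m$-flat $F$ and the space of $m'$-flat $H$ are orthogonal. Their dimensions add up to

$$\sum_{i\ge m}\binom Ni+\sum_{i\ge m'}\binom Ni=2^N,$$

so each is the annihilator of the other.

Let $F_0=\prod_w(1-2x_w)$ and $H_0=\prod_wz_w$. Then $\langle F_0,H\rangle=H(\mathbf 1)$ and $\langle F,H_0\rangle=F(\mathbf 0)$. The distance from a vector to a subspace equals its norm as a functional on the annihilator of that subspace. Hence $F_0$ is within $\Phi_1(m')$ of an $m$-flat polynomial, and $H_0$ is within $\Phi_\infty(m)$ of an $m'$-flat polynomial.

Finally, $\|F_0\|_\infty=F_0(\mathbf 0)=1$ and $\|H_0\|_1=H_0(\mathbf 1)=1$. A polynomial within $\delta$ of either one has value at least $1-\delta$ and norm at most $1+\delta$. Dividing it by $1+\delta$ gives a feasible polynomial with value at least $1-2\delta$. ∎

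### A.2. Proof of Proposition 3.1

**Upper bounds.** Take $T\subseteq\mathcal V$ with $|T|\le k$. Assign to each $w\in T$ either a consideration-only peer or a pair made of a peer in $\mathcal{NC}\cap\mathcal{NR}$ and a preference-only peer. By the definition of $k$, no peer needs to be used twice.

For $S\subseteq T$, define $\mathbf y^S$ as follows. The consideration peer assigned to $w$ selects $w$ if $w\in S$. The preference-only peer assigned to $w$, if there is one, selects $w$ if $w\notin S$. All other choices are the default. Then $c_w=\mathbb 1(w\in S)$, while $\mathbf n$ does not depend on $S$ and vanishes outside $T$.

Let $\ell_w=Q(w\mid1)/q_w>1$. Every affine function $g$ satisfies $g(0)=[\ell_wg(q_w)-g(\ell_wq_w)]/(\ell_w-1)$. Apply this identity to each consideration probability in $T$. Only consideration sets disjoint from $T$ remain, and their preference counts are zero. Therefore

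$$q_vF_R(\mathbf 0_T,\mathbf q_{\mathcal V\setminus T})=\frac{\sum_{S\subseteq T}(-1)^{|S|}P(v\mid\mathbf y^S)\prod_{w\in T\setminus S}\ell_w}{\prod_{w\in T}(\ell_w-1)}.\tag{3}$$

If $R$ and $R'$ generate the same CCPs, (3) implies that $F_R-F_{R'}$ is $(k+1)$-flat at $\mathbf q$. Since $\|F_R-F_{R'}\|_\infty\le1$, we get $W\le\omega$. Under Assumption 3, (1) shows that the difference, written in $\mathbf z=\mathbf 1-\mathbf x$, has $\|\cdot\|_1\le2$. Thus $W^U\le2\omega^U$.

**Lower bounds.** We first construct two rules $R^\pm$ that ignore preference peers.

For general rules, take $F$ feasible for $\omega$. When $v\in\mathcal C$, let $R^\pm$ choose $v$ with probability $(1\pm F(\mathcal C\cap\mathcal V))/2$. All remaining probability goes to the default.

For random utility, we may assume $\omega^U>0$. Take a maximizer $H=\sum_Uh_U\prod_{w\in U}z_w$, so that $\|H\|_1=1$, and put $F(\mathbf x)=H(\mathbf 1-\mathbf x)$. Draw $U$ with probability $|h_U|$. Rank $U$ first, then $\{0,v\}$, and then the other rivals, ordering rivals within each group by index. Rule $R^+$ puts $v$ above $0$ exactly when $h_U>0$, and $R^-$ does the opposite.

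In both constructions, suppose that alternatives are considered independently with probabilities $x_w$. The two rules then give each rival the same choice probability, and their probabilities of choosing $v$ differ by $x_vF(\mathbf x)$. So they agree whenever $x_w\ne q_w$ for at most $k$ rivals.

Note that $k=\min\{|\mathcal{NC}|,|\mathcal{NC}\triangle\mathcal{NR}|\}$. If $k=|\mathcal{NC}|$, the last condition holds at every configuration.

Otherwise, modify both rules so that they first retain each considered rival independently with probability $\rho_w(n_w)$ and discard the others. Here $\rho_w(n)=q_w/Q(w\mid n)$ for $n\le|\mathcal{NC}|$, and $\rho_w(n)=1$ for larger $n$. These are probabilities by Assumption 1. Now $x_w=Q(w\mid c_w)\rho_w(n_w)$, which equals $q_w$ unless $c_w\ne n_w$. That can happen for at most $|\mathcal{NC}\triangle\mathcal{NR}|=k$ rivals, so the CCPs again coincide.

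The modification leaves $\theta$ unchanged because $\rho_w(0)=1$. It also preserves random utility, since discarding $(w,n)$ amounts to ranking it below the default (compare Allen, 2024).

The resulting rules satisfy Assumption 2(ii), and the first preference peer selecting $w$ weakly lowers the probability of choosing $w$. Mix each rule, with weight $\delta>0$, with the logit rule that gives mean utility $-n_w$ to $w$ and zero to the default. The mixtures satisfy all of Assumption 2, and they satisfy Assumption 3 in the second construction. They have the same CCPs, and their values of $\theta$ differ by $(1-\delta)|F(\mathbf x^*)|$. Letting $\delta\to0$ gives $W\ge\omega$ and $W^U\ge\omega^U$.

**Point identification.** If $k\ge|\mathcal Z|+|\mathcal B|$, every feasible $F$ vanishes at $\mathbf x^*$, so $W^U\le W=0$. Otherwise, $\prod_{w\in\mathcal Z\cup\mathcal B}(z_w-1+q_w)$ is $(k+1)$-flat at $\mathbf 1-\mathbf q$ and is nonzero at $\mathbf 1-\mathbf x^*$. Then $W\ge W^U>0$. ∎

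### A.3. Proof of Proposition 3.2

In the problem defining $\omega$, fix the variables outside $\mathcal Z\cup\mathcal B$ at $q_w$ and replace $x_w$ by $1-x_w$ on $\mathcal B$. The point of flatness becomes $\mathbf p$ and the target becomes $\mathbf 0$.

Let $J=\{w:p_w<1/2\}$, with $t_w=p_w/(1-p_w)$ on $J$. Let $d$ be the number of remaining indices, and put $\kappa_J=2\sum_{w\in J}p_w=\kappa-d$.

Setting the $d$ remaining variables to zero shows that $\omega\le\Phi_\infty(k+1-d)$. For the reverse inequality, multiply a maximizer by the $d$ factors $1-x_w/p_w$. Each factor vanishes at $p_w$, equals one at zero, and has norm one. Hence

$$W=\Phi_\infty(k+1-d),$$

which proves (iii).

For (i), apply Lemma A.1 with $u=e^{-\gamma}$. The function $\log M_w$ vanishes at $\gamma=0$ and has derivative

$$\frac{2t_w(\cosh\gamma+t_w)}{1+t_w^2+2t_w\cosh\gamma}\le\frac{2t_w\cosh\gamma}{1+t_w}=2p_w\cosh\gamma.$$

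Therefore

$$\log W\le\kappa_J\sinh\gamma-(k+1-d)\gamma\le\kappa\sinh\gamma-(k+1)\gamma.$$

The infimum of the last expression is $-\int_\kappa^{k+1}\operatorname{arccosh}(s/\kappa)\,ds$. On this range,

$$\operatorname{arccosh}(s/\kappa)=\operatorname{artanh}\sqrt{1-\kappa^2/s^2}\ge\sqrt{(s-\kappa)/(k+1)}.$$

The integral is thus at least $\frac23(k+1-\kappa)^{3/2}/\sqrt{k+1}$, which proves (i).

For (ii), the case $k<d$ follows from (iii) and the case $k=\kappa$ is trivial. Otherwise, let $j=k-d$, so that $0\le j<\kappa_J<N$. Lemma A.3 gives $W\ge1-2\Phi_1(N-j)$. Here $\tau_w=1-2p_w$, and

$$\arctan s-\arctan(\tau_ws)\ge\frac{(1-\tau_w)s}{1+s^2}\ge2p_w(s-s^3).$$

Using also $\arctan s\le s$, Lemma A.2 with $B=\emptyset$ yields

$$\log\Phi_1(N-j)\le\frac2\pi\int_0^r\big(j-\kappa_J+\kappa_Js^2\big)\,ds.$$

At $r^2=1-j/\kappa_J$, the right side equals $-\frac4{3\pi}(\kappa-k)^{3/2}/\sqrt{\kappa_J}$. Since $\kappa_J\le\kappa$ and $4/(3\pi)>2/5$, (ii) follows. ∎

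### A.4. Proof of Proposition 3.3

Let $t_w=q_w/(1-q_w)$. The products $\prod_{w\in T}(x_w-q_w)$ are orthogonal when the $x_w$ are independent Bernoulli variables with means $q_w$. Hence $F$ is $m$-flat at $\mathbf q$ if and only if

$$\sum_SF(S)h(S)\prod_{w\in S}t_w=0\quad\text{for every polynomial $h$ of degree less than }m.\tag{4}$$

Put $\eta=e^{-\varepsilon^2\kappa/13}$, $\rho=1-\varepsilon/3$, and $j=\lfloor\varepsilon\kappa/3\rfloor$. The hypothesis implies $\eta\le1/6$.

Let $\mathbf q'$ have odds $\rho t_w$. Since $\rho q_w\le q_w'\le q_w$, its threshold $\kappa'$ lies in $[\rho\kappa,\kappa]$. So $\kappa'-k-j\ge\varepsilon\kappa/3$, and

$$\Psi(\kappa',k+j)\le e^{-\frac25(\varepsilon/3)^{3/2}\kappa}\le\eta.$$

The preceding proof therefore gives a polynomial $F_1$ that is $(k+j+1)$-flat at $\mathbf q'$, with $\|F_1\|_\infty\le1$ and $F_1(\emptyset)\ge1-2\eta$.

For integers $n\ge0$, taking residues at $0$ and $\rho$ gives

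$$\frac{\rho^{j+1}}{2\pi i}\oint_{|\xi|=1}\xi^{n-1}\Big(\frac{1-\rho\xi}{\rho-\xi}\Big)^{j+1}d\xi=\mathbb 1(n=0)-\rho^ng(n),$$

where $g$ is a real polynomial of degree at most $j$. The left side has modulus at most $\rho^{j+1}\le e^{-\varepsilon^2\kappa/9}\le\eta$.

Define $F$ by its values $F(S)=F_1(S)\rho^{|S|}g(|S|)$. Applying (4) at $\mathbf q'$ to the polynomials $g(|S|)h(S)$ shows that $F$ is $(k+1)$-flat at $\mathbf q$. Moreover, $F(\emptyset)\ge1-3\eta\ge1/2$, and $|F(S)|\le\eta$ for $S\ne\emptyset$.

Take any $\theta'\in[0,1]$. In each consideration set $S\cup\{0,v\}$, move probability $(\theta'-\theta)F(S)/F(\emptyset)$ from the default to $v$. For $S\neq\emptyset$, this amount is at most $2\eta$ in absolute value, so the result is a valid choice rule. Its value of the target is $\theta'$. Its CCPs are unchanged because $F$ is $(k+1)$-flat and $k=|\mathcal{NC}|$. ∎

### A.5. Proof of Propositions 3.4 and 4.1

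Let $J=\mathcal Z$, $B=\mathcal B$, $t_w=1-q_w$, and $m=k+1$. Then $\tau_w=q_w/(2-q_w)$. Fixing the other variables at $t_w$ preserves flatness and does not increase $\|\cdot\|_1$.

**Upper bounds.** Proposition 3.1, Lemma A.2, and $\arctan(\tau_ws)\le\tau_ws$ give

$$\log\frac{W^U}2\le\frac2\pi\Big[\kappa^Ur-m\int_0^r\frac{\arctan s}s\,ds\Big].$$

This holds for all $r>0$ if $\mathcal B=\emptyset$, and for $0<r\le\underline q/2$ otherwise.

The remaining upper bounds are trivial if $m=\kappa^U$. Suppose that $m>\kappa^U$, and put $r_0=\sqrt{3(m-\kappa^U)/m}$. Since $\arctan s\ge s-s^3/3$, for $r\le r_0$ the right side is at most

$$-\frac2\pi\Big[(m-\kappa^U)r-\frac{mr^3}9\Big]\le-\frac4{3\pi}(m-\kappa^U)r.$$

Taking $r=r_0$ proves Proposition 3.4(i). Taking $r=\min\{r_0,\underline q/2\}$ proves the upper bound in Proposition 4.1.

**Lower bound.** We may assume $k<\kappa^U$, and hence $k<N$. Using polynomials that involve only the variables in $\mathcal Z$, Proposition 3.1 and Lemma A.3 give

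$$W^U\ge\Phi_1(k+1)\ge1-2\Phi_\infty(N-k).$$

For $r\in(0,1)$, Lemma A.1 with $u=(1-r)/(1+r)$ gives

$$\Phi_\infty(N-k)\le u^{-k}\prod_{w\in\mathcal Z}\frac{u+t_w}{1+t_wu}=\Big(\frac{1+r}{1-r}\Big)^k\prod_{w\in\mathcal Z}\frac{1-\tau_wr}{1+\tau_wr}\le e^{2k\operatorname{artanh}r-2\kappa^Ur}.$$

If $k>0$, take $r^2=1-k/\kappa^U$ and use $\operatorname{artanh}r\le r+r^3/(3(1-r^2))$. The exponent is at most

$$-\tfrac43\kappa^Ur^3=-\tfrac43(\kappa^U-k)^{3/2}/\sqrt{\kappa^U}.$$

If $k=0$, letting $r\to1$ gives the exponent $-2\kappa^U$. In both cases, $\Phi_\infty(N-k)\le\Psi(\kappa^U,k)$. ∎

### A.6. Proof of Proposition 3.5

Let $t_w=1-q_w$, $t=1-\underline q$, and $m=k+1$. Take $H$ feasible for $\omega^U$ and fix its variables outside $\mathcal B$ at $t_w$. The function $\xi\mapsto H\big((\xi t_w/t)_{w\in\mathcal B}\big)$ is bounded by one on the unit disc and has a zero of order at least $m$ at $t$. The Schwarz lemma gives $|H(\mathbf 0)|\le t^m$, so $W^U\le2t^m$.

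For the lower bound, let $N=|\mathcal B|$. Suppose that $g(\xi)=\sum_{i\le N}g_i\xi^i$ is nonzero and has a zero of order $m$ at $t$. Define

$$H(\mathbf z)=\sum_{U\subseteq\mathcal B}g_{|U|}\binom N{|U|}^{-1}\prod_{w\in U}z_w.$$

Then $H(\xi,\dots,\xi)=g(\xi)$ and $\|H\|_1=\sum_i|g_i|$. By symmetry, the coefficient of $\prod_{w\in T}(z_w-t)$ in $H$ depends only on $|T|$. Restricting to the diagonal shows that it vanishes for $|T|<m$. Thus $H$ is $m$-flat at $(t,\dots,t)$, and $W^U\ge|g_0|/\sum_i|g_i|$.

Take $g$ to be $(\xi-t)^m$ times the Taylor polynomial of degree $N-m$ of $(1-t\xi)^{-m}$. Then $|g_0|=t^m$. As $N\to\infty$, the coefficients of $g$ converge in $\ell^1$ to those of $b(\xi)=\big((\xi-t)/(1-t\xi)\big)^m$.

Hardy's inequality (Duren, 1970, Chapter 3) states that, for $f=\sum_if_i\xi^i$ analytic near the closed unit disc,

$$\sum_{i\ge0}\frac{|f_i|}{i+1}\le\frac12\int_{|\xi|=1}|f(\xi)|\,|d\xi|.$$

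The function $b$ traverses the unit circle monotonically $m$ times, so the integral of $|b'|$ is $2\pi m$. Applying the inequality to $b'$ shows that the coefficients of $b$ have absolute sum at most $1+\pi m$. ∎

### A.7. Proof of Proposition 4.2

For any admissible $(Q,R)$, define

$$\bar F(\mathbf x)=L_vq_v\,F_R\big((L_wq_wx_w)_{w\in\mathcal V}\big),\qquad\bar q_w=1/L_w.$$

Since $L_wq_w\le1$ for every $w\neq0$, the values $\bar F(S)$ lie in $[0,1]$. Under random utility, substitute

$$1-L_wq_wx_w=(1-L_wq_w)+L_wq_w(1-x_w)$$

into (1). This shows that $\bar F$, written in $\mathbf 1-\mathbf x$, has nonnegative coefficients that sum to at most one.

For every $T\subseteq\mathcal V$, we have $\bar F(\mathbf 0_T,\bar{\mathbf q}_{\mathcal V\setminus T})=L_vP^*(v\mid\mathbf 0,\mathcal Y\setminus T)$. For $|T|\le k$, formula (3) determines this value from the CCPs and the known ratios. So the difference between the polynomials $\bar F$ of two observationally equivalent models is $(k+1)$-flat at $\bar{\mathbf q}$. The upper bounds in Proposition 3.1 therefore hold with $\bar{\mathbf q}$ in place of $\mathbf q$.

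The lower bounds follow by restricting attention to the consideration probabilities $Q(w\mid c)/(L_wq_w)$. These have the known ratios and baseline $\bar q_w$, and they satisfy Assumption 1. Sections A.3 and A.5 now apply at $\bar{\mathbf q}$. ∎
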